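# Covering Number at Any Radius for POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering-number bounds for POMDP planning require a radius that shrinks like $1/H$ with the horizon $H$. We determine what a cover of an arbitrary radius $\delta$ is worth, with distances in the Hellinger metric and total reward in $[0,1]$. *Given* a $\delta$-cover of the beliefs reachable under an optimal policy, an $\epsilon$-optimal policy can be computed in time polynomial in the sizes of the cover and the model and in $1/\epsilon$, and exponential only in $H\delta^2/\epsilon^2$. Radius $\epsilon/\sqrt H$ therefore suffices for polynomial time, in any dimension. The algorithm makes the point-based backup *risk-averse*. The ordinary backup does not have this guarantee. When the cover is not given, and must be found by search under an upper bound heuristic, the exponent becomes $H\delta/\epsilon$. Under the randomized Exponential Time Hypothesis, both exponents are optimal up to constant factors for fixed accuracy and fixed numbers of actions and observations.

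## 1. Introduction

Finite-horizon planning in partially observable Markov decision processes (POMDPs) is PSPACE-hard (Papadimitriou & Tsitsiklis, 1987). Point-based algorithms nevertheless solve large problems from modest sets of beliefs (Pineau et al., 2003; Smith & Simmons, 2005; Kurniawati et al., 2008). The standard explanation is that the relevant beliefs have a small *covering number* (Hsu et al., 2007; Zhang et al., 2014).

This explanation needs a very fine cover. With horizon $H$ and total reward in $[0,1]$, the usual analysis charges an error of order $\delta$ at every step, so the radius $\delta$ must be of order $\epsilon/H$. Zhang et al. (2014) note that their theoretical radius is too small to be useful, and their experiments start from radius $0.5$. It has been unclear how fine a cover really has to be, and what a coarser one can provide.

In this paper, we answer these questions in two settings. The table gives the factor by which the running time exceeds a polynomial in the sizes of the model and the cover. Accuracy and the numbers of actions and observations are fixed, and $\delta$ is a Hellinger radius.

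| Setting | Extra factor | Radius for polynomial time |
|---|---|---|
| A cover of the optimally reachable space is given | $2^{\Theta(H\delta^2)}$ | $H^{-1/2}$ |
| The space reachable under a heuristic has a small but unknown cover | $2^{\Theta(H\delta)}$ | $H^{-1}$ |

The upper bounds are unconditional. The lower bounds assume the Exponential Time Hypothesis, in its randomized form for the second row. For the first row we also prove an unconditional lower bound on the size of controllers.

The main result is the upper bound in the first row. It follows from a stronger statement: from *any* sets of beliefs we compute one controller that competes with *every* policy. The loss is of the order of the square root of the total squared distance from that policy's beliefs to the sets.

The key idea is to change what a backup maximizes. An ordinary backup at a belief $c$ selects the $\alpha$-vector with the largest mean under $c$. This vector may place a large bet on a small inaccuracy in $c$. We instead select the mixture of $\alpha$-vectors with the largest expected *concave utility*. A slight risk aversion makes the cost of an inaccurate belief quadratic. The price of risk aversion is paid only once over the whole horizon.

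## 2. Preliminaries

A finite-horizon POMDP has finite sets $S,A,Z$ of states, actions and observations, and an initial belief $b_0$. At level $t\in\{0,\dots,H-1\}$, action $a$ in state $s$ earns $r_t(s,a)\ge0$. It produces the next state and an observation with probability $P_t(s',z\mid s,a)$. Throughout, we assume
$$\sum_t\max_{s,a}r_t(s,a)\le1 .$$
We write $\tau(b,a,z)$ for the Bayesian update, $V^\pi$ for the value of a policy $\pi$, and $V^*$ for the optimal value. Levels are omitted when clear. Each policy has an $\alpha$-*vector* in $[0,1]^S$, and its value at $b$ is $b\cdot\alpha$. Hence
$$|V^*(b)-V^*(c)|\le\tfrac12\|b-c\|_1. \tag{1}$$

A *controller* is a policy whose only memory is a node from a finite set at each level. Its actions and node transitions may be random.

We use the *Hellinger distance* $d(b,c)=\|\sqrt b-\sqrt c\|_2$. It satisfies $d^2\le\|b-c\|_1\le2d$ and $d(b\otimes b',c\otimes c')\le d(b,c)+d(b',c')$. If $|b(s)-c(s)|\le\lambda c(s)$ for every $s$, then $d(b,c)\le\lambda$.

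**Definition 1.** *A $\delta$-cover of a search space consists of a set of beliefs $B_t$ for each level $t<H$, such that every belief of the space at level $t$ is within Hellinger distance $\delta$ of $B_t$. Its size is $\max_t|B_t|$. The $\delta$-covering number is the smallest size of a $\delta$-cover.*

The *reachable space* $\mathcal R$ contains the beliefs reachable from $b_0$ under any policy. The *optimally reachable space* $\mathcal R^*$ contains those reachable under one fixed optimal policy. An *upper bound heuristic* is a function $g\ge V^*$, and $Q_g$ denotes its one-step lookahead. The heuristic is *uniformly improvable* if $\max_aQ_g(b,a)\le g(b)$. Following Zhang et al. (2014), $\mathcal R_g$ contains the beliefs reachable using only actions with $Q_g(b,a)\ge V^*(b)$. Its $\delta$-covering number is $\mathcal C_g(\delta)$.

The *Exponential Time Hypothesis* (ETH) implies that, for some $c_0>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{c_0m})$ (Impagliazzo et al., 2001). Randomized ETH implies the same for bounded-error algorithms, even on formulas with at most one satisfying assignment. This follows from Calabro et al. (2008) and sparsification, which introduces no new satisfying assignments.

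## 3. Related Work

Pineau et al. (2003) bound the error of point-based value iteration by the $L^1$ density of the belief set, multiplied by a factor of order $R_{\max}/(1-\gamma)^2$. Smith & Simmons (2005) weight this density by depth. Hsu et al. (2007) plan in time polynomial in the covering number of $\mathcal R$, or in the size of a suitable given cover of $\mathcal R^*$. They also show that planning remains NP-hard when a small cover of $\mathcal R^*$ merely exists. Zhang et al. (2014) extend the first of these results to $\mathcal R_g$.

All these analyses add up errors that are linear in the distance. The same is true of policy search from baseline distributions (Bagnell et al., 2003) and of approximate information states (Subramanian et al., 2022). Work on filter stability is complementary: it shows that special classes of POMDPs have small covers (Kara & Yüksel, 2022; Golowich et al., 2023).

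Several of our tools come from elsewhere. Lemma 1 is related to the bound of Barron & Cover (1988) on the loss of a log-optimal portfolio under a wrong distribution. Variance and Hellinger arguments save factors of the horizon in reinforcement learning and imitation learning (Azar et al., 2013; Foster et al., 2024). The balance between log covering number and $H\delta^2$ has the same form as the one that determines statistical minimax rates (Yang & Barron, 1999). Our backups are computed by the method of Frank & Wolfe (1956). Our reductions use the fingerprinting idea behind space-bounded proof checking (Lipton, 1990; Condon, 1993).

## 4. Complexity of POMDP Planning at Any Radius

Fix a *stride* $\ell\in\{1,\dots,H\}$, and let $J$ be the set of multiples of $\ell$ in $\{0,\dots,H-1\}$. Suppose that a nonempty set of beliefs $B_t$ is given for each $t\in J$. The *distortion* of a policy $\pi$, whose belief at level $t$ is $b_t$, is
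$$D(\pi)=\sum_{t\in J}\mathbf E^\pi\Big[\min_{c\in B_t}d(b_t,c)^2\Big].$$
The sets need not consist of reachable beliefs, nor be closed under belief updates.

**Theorem 1.** *Given $\epsilon\in(0,1)$, a stride $\ell$, and sets $B_t$ of at most $N$ beliefs for $t\in J$, one can compute in time*
$$N^2(|A||Z|)^\ell\,\mathrm{poly}(|S|,H,1/\epsilon)$$
*a controller $\hat\pi$ such that, for every policy $\pi$,*
$$V^{\hat\pi}(b_0)\ge V^\pi(b_0)-5\sqrt{D(\pi)}-\epsilon .$$

The proof needs two lemmas. For $\eta\in(0,1]$, define the utility
$$U(x)=x-\eta x^2/2 ,$$
applied to vectors coordinatewise. Let $K\subseteq[0,1]^S$ be the convex hull of a finite set. We call $\beta\in K$ a $\zeta$-*risk-averse choice at* $c$ if
$$\sum_sc(s)\big(1-\eta\beta(s)\big)\big(\alpha(s)-\beta(s)\big)\le\zeta\qquad\text{for all }\alpha\in K. \tag{2}$$
This is the approximate first-order condition for maximizing $c\cdot U(\beta)$ over $K$. The first lemma takes the place of the Lipschitz condition (1).

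**Lemma 1.** *If $\beta$ satisfies (2), then for every belief $b$ and every $\alpha\in K$,*
$$b\cdot U(\beta)\ge b\cdot U(\alpha)-\zeta-\frac3\eta\,d(b,c)^2 .$$

*Proof.* Put $f_s=(1-\eta\beta(s))(\alpha(s)-\beta(s))$. Then $|f_s|\le|\alpha(s)-\beta(s)|\le1$, and
$$U(\alpha(s))-U(\beta(s))=f_s-\tfrac\eta2(\alpha(s)-\beta(s))^2\le f_s-\tfrac\eta2f_s^2 .$$
Put $u_s=\sqrt{b(s)}-\sqrt{c(s)}$, so that $b(s)-c(s)=2\sqrt{b(s)}\,u_s-u_s^2$. Since $c\cdot f\le\zeta$,
$$b\cdot\big(U(\alpha)-U(\beta)\big)\le\zeta+\sum_s\Big(2u_s\sqrt{b(s)}\,f_s-\tfrac\eta2b(s)f_s^2+u_s^2\Big).$$
For all real $u$ and $x$ we have $2ux-\eta x^2/2\le2u^2/\eta$. The sum is therefore at most $(2/\eta+1)\sum_su_s^2\le3d(b,c)^2/\eta$. □

The second lemma reduces a risk-averse choice to linear optimization. Write $\Delta_\beta(\alpha)$ for the left side of (2).

**Lemma 2.** *Let $\zeta\in(0,1)$. Suppose an oracle, given $\beta\in K$, returns $\alpha\in K$ and a number $v$ such that both $\Delta_\beta(\alpha)$ and $\max_K\Delta_\beta$ are within $\zeta/4$ of $v$. Then a $\zeta$-risk-averse choice can be found from any starting point in $K$ with at most $1+8/\zeta^2$ oracle calls.*

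*Proof.* If $v\le3\zeta/4$, then (2) holds and we stop. Otherwise $\Delta_\beta(\alpha)>\zeta/2$, and we replace $\beta$ by $\beta+\frac\zeta2(\alpha-\beta)$. This increases $c\cdot U(\beta)$ by at least $\zeta^2/4-\eta\zeta^2/8\ge\zeta^2/8$. The bound follows because $c\cdot U(\beta)\in[0,1]$. □

*Proof.* (of Theorem 1) Set $\zeta=\epsilon/(2H)$, and fix $\eta$ for now. For $t\in J$, let $t'=\min(t+\ell,H)$. We construct sets of vectors $\Gamma_t$ backwards, starting from $\Gamma_H=\{0\}$.

A *plan* at level $t$ is a deterministic policy tree from level $t$ to level $t'$, with each leaf labelled by a vector in $\Gamma_{t'}$. Its vector is
$$\alpha(s)=\mathbf E\big[G+\beta'(s_{t'})\mid s_t=s\big],$$
where $G$ is the reward collected and $\beta'$ labels the leaf reached. Let $K_t$ be the convex hull of these vectors. For each $c\in B_t$, compute a $\zeta$-risk-averse choice $\beta_{t,c}\in K_t$ at $c$. These vectors form $\Gamma_t$.

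Each $\beta_{t,c}$ is exactly the $\alpha$-vector of a controller. That controller draws a plan from the mixture defining $\beta_{t,c}$, executes it, and continues with the controller at the leaf. In particular, $G+\beta'(s_{t'})\in[0,1]$ always.

We now compare with a policy $\pi$. Assume first that $\pi$ is deterministic. For a history $h$ at level $t\in J$, let $b_h$ be its belief and $c_h$ a nearest point of $B_t$. Define
$$\Phi(h)=b_h\cdot U(\beta_{t,c_h}),$$
with $\Phi=0$ at level $H$.

Consider the plan that follows $\pi$ from $h$ and labels each resulting history $h'$ by $\beta_{t',c_{h'}}$, or by $0$ if $t'=H$. Let $\alpha\in K_t$ be its vector. For $G,x\ge0$ with $G+x\le1$,
$$U(G+x)-U(x)=G\big(1-\eta(x+G/2)\big)\ge(1-\eta)G .$$
Apply Jensen's inequality for each starting state, and then this inequality:
$$b_h\cdot U(\alpha)\ge\mathbf E^\pi\big[U(G+\beta'(s_{t'}))\mid h\big]\ge\mathbf E^\pi\big[(1-\eta)G+\Phi(h')\mid h\big].$$
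The last step also uses that $s_{t'}$ has law $b_{h'}$ given $h'$. Lemma 1 now gives
$$\Phi(h)\ge\mathbf E^\pi\big[(1-\eta)G+\Phi(h')\mid h\big]-\zeta-\frac3\eta d(b_h,c_h)^2 .$$
Take expectations and sum over $t\in J$. Since $U(x)\le x$ and $V^\pi\le1$,
$$\max_{\beta\in\Gamma_0}b_0\cdot\beta\ \ge\ V^\pi(b_0)-\eta-\frac{3D(\pi)}\eta-\frac\epsilon2 . \tag{3}$$
Averaging over random choices extends (3) to randomized policies.

Run the construction for $\eta=1,\frac12,\frac14,\dots$, ending with the first value $\eta_0\le\epsilon/2$. Return the controller of highest value at $b_0$. Put $x=\sqrt{3D(\pi)}$.

- If $x>1$, the claim is trivial.
- If $\eta_0\le x\le1$, some tried $\eta$ lies in $[x,2x]$. Then $\eta+x^2/\eta\le2.5x\le5\sqrt{D(\pi)}$.
- If $x<\eta_0$, then $\eta_0+x^2/\eta_0\le\epsilon/2+x$.

In the last two cases, (3) gives the claim.

It remains to bound the time. The oracle of Lemma 2 maximizes $w\cdot\alpha$ over plans, where $w(s)=c(s)(1-\eta\beta(s))\ge0$. This is an ordinary $\ell$-step backup at the unnormalized belief $w$. It takes $O(\ell(|A||Z|)^\ell(|S|^2+N|S|))$ operations. Each of the $O(NH\log(2/\epsilon))$ risk-averse choices needs $O(H^2/\epsilon^2)$ such backups. The mixing weight is fixed, so bit lengths remain polynomial for rational input. □

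**Theorem 2.** *Given $\epsilon\in(0,1)$ and a $\delta$-cover of $\mathcal R^*$ of size $N$, an $\epsilon$-optimal controller and its value can be computed in time*
$$N^2\,(|A||Z|)^{\lceil100H\delta^2/\epsilon^2\rceil}\,\mathrm{poly}(|S|,H,1/\epsilon).$$

*Proof.* Replace $B_0$ by $\{b_0\}$, and take $\ell=\min(H,\lceil100H\delta^2/\epsilon^2\rceil)$. If $\ell=H$, the optimal policy has distortion zero. Otherwise its distortion is at most $H\delta^2/\ell\le\epsilon^2/100$. Apply Theorem 1 with accuracy $\epsilon/2$. □

Thus radius $\epsilon/(10\sqrt H)$ gives polynomial time. Every $L^1$ cover of radius $\epsilon^2/(100H)$ qualifies. So do covers whose probabilities have relative error $\epsilon/(10\sqrt H)$, which can be much coarser.

For a discounted POMDP with $|R|\le R_{\max}$, use the rewards $(1-\gamma)\gamma^t(R+R_{\max})/(2R_{\max})$ and truncate at $H=\lceil(1-\gamma)^{-1}\ln\frac{4R_{\max}}{(1-\gamma)\epsilon}\rceil$. The sufficient radius is then of order $(1-\gamma)^{3/2}\epsilon/R_{\max}$, up to a logarithmic factor. The classical $L^1$ radius is of order $(1-\gamma)^2\epsilon/R_{\max}$.

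When no cover is given, a stride can be added to the search of Zhang et al. (2014). This extension is simple. We record it because Section 6 shows that it is optimal.

**Theorem 3.** *Given $\epsilon,\delta>0$ and a polynomial-time upper bound heuristic $g$, one can approximate $V^*(b_0)$ within $\epsilon$ in time $\mathcal C_g(\delta)^2(|A||Z|)^{\lceil4H\delta/\epsilon\rceil}$ times a polynomial in the input size.*

*Proof.* Let $\ell=\min(H,\lceil4H\delta/\epsilon\rceil)$. We compute estimates $\bar V$ by depth-first search, with $\bar V=0$ at level $H$, and store them only at levels in $J$.

At such a level, if a stored belief $c$ has $\|b-c\|_1\le4\delta$, return $\bar V(c)+\frac12\|b-c\|_1$. In all other cases, evaluate the actions recursively in decreasing order of $Q_g$. Stop before an action whose $Q_g$ is at most the best estimate so far, and return that estimate.

By (1) and backward induction, $\bar V\ge V^*$, and each positive level in $J$ adds at most $4\delta$ to the error. The error at the root is therefore at most $\epsilon$.

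An action with $Q_g(b,a)<V^*(b)$ comes after an optimal action, whose estimate is at least $V^*(b)$. It is never evaluated, so the search stays in $\mathcal R_g$. Beliefs stored at one level are more than $2\delta$ apart in Hellinger distance, so there are at most $\mathcal C_g(\delta)$ of them. Each is expanded to depth at most $\ell$, and each leaf scans at most $\mathcal C_g(\delta)$ stored beliefs. □

For example, fix $\epsilon,|A|,|Z|$, and suppose the covers have logarithmic size $O(\delta^{-p}+\log H)$ for some $p>0$. The classical radius gives the bound $2^{O(H^p)}$. Optimizing $\delta$ gives $2^{O(H^{p/(p+1)})}$ in Theorem 3, and $2^{O(H^{p/(p+2)})}$ in Theorem 2. Both are subexponential in $H$ for every $p$.

## 5. Risk-Averse Value Iteration

### 5.1. Overview

We call the procedure of Theorem 1 *Risk-Averse Value Iteration* (RAVI). Algorithm 1 shows one run. BACKUP returns the best plan for a weight vector, and at stride one it is the usual point-based backup. RAVI never computes a distance between beliefs.

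**Algorithm 1** RAVI$(\eta,\zeta)$.

```
Γ_H = {0}
for t in J, in decreasing order do
    for c in B_t do
        β = BACKUP(c, Γ_t')
        loop
            w(s) = c(s)(1 − ηβ(s)) for all s
            α = BACKUP(w, Γ_t')
            if w·(α − β) ≤ 3ζ/4 then exit loop
            β = (1 − ζ/2)β + (ζ/2)α
        insert β, with its mixture of plans, into Γ_t
return the controller in Γ_0 of highest value at b_0
```

Without the inner loop, the guarantee fails.

**Proposition 1.** *For $\delta\in(0,1]$, there is a four-state POMDP with $V^*(b_0)=3/4$ and a $\delta$-cover of $\mathcal R^*$ of size one, on which ordinary one-step backups produce a controller of value $\frac14+\frac12(1-\delta/2)^{H-1}$.*

*Proof.* The state is $(x,y)\in\{0,1\}\times\{\pm1\}$, and observations are uninformative. Initially $x=1$ and $y$ is uniform. Action *wait* does nothing. Action *flip* negates $y$, and sets $x=0$ with probability $\delta/2$. The only reward is $x/2+(1+y)/4$, paid at the last level. Waiting is optimal and keeps the belief at $b_0$.

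At the level with $k$ moves left before the reward, let the cover point have $x=1$ and $\mathbf E y=(-1)^k\delta$. By induction, the computed vector satisfies
$$\alpha(1,y)=\tfrac12(1-\delta/2)^k+\tfrac14\big(1+(-1)^ky\big),$$
and $\alpha(0,y)$ is the second term alone. Indeed, at the cover point, *flip* gains $\delta/2$ over *wait* on the second term and loses at most $\delta/4$ on the first. □

For $\delta=H^{-3/4}$, the loss of ordinary backups tends to $1/2$. The loss of RAVI on the same beliefs is at most $5H^{-1/4}+\epsilon$.

### 5.2. Obtaining the Belief Sets

Theorem 1 needs only a small *average* distance, so the sets can come from sampling. The sampling policy need not perform well.

**Proposition 2.** *Suppose that at each level $\mathcal R^*$ is contained in $N$ disjoint cells of Hellinger diameter at most $2\delta$. Suppose a policy $\mu$ reaches each cell with at least $1/\kappa$ times the probability of the optimal policy $\pi^*$. If the $B_t$ consist of the beliefs on $M\ge\kappa N/\delta^2$ independent trajectories of $\mu$, then $\mathbf E\,D(\pi^*)\le6H\delta^2/\ell$.*

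*Proof.* At a positive level, let $p_i$ and $q_i$ be the cell probabilities under $\pi^*$ and $\mu$. The expected $\pi^*$-probability of the unsampled cells is
$$\sum_ip_i(1-q_i)^M\le\kappa\sum_iq_i(1-q_i)^M\le\kappa N/M\le\delta^2 .$$
The squared distance is at most $2$ on these cells and at most $4\delta^2$ on the others. Level zero contributes nothing. □

### 5.3. Large State Spaces

**Theorem 4.** *Suppose that we can sample $b_0$ and each belief in the sets $B_t$, and can simulate any action from any sampled state. Then the guarantee of Theorem 1 can be achieved with probability $1-\rho$ using $\mathrm{poly}(N,H,(|A||Z|)^\ell,1/\epsilon,\log(1/\rho))$ samples and operations, independently of $|S|$.*

*Proof.* Store each vector as its controller. To implement the oracle of Lemma 2, consider an action-observation sequence $e$ from level $t$ to $t'$ and a label $\beta'\in\Gamma_{t'}$. Draw $s\sim c$, execute the actions of $e$, and define
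$$L(e,\beta')=\mathbf E\Big[(1-\eta\beta(s))\,\mathbf 1\{\text{the observations match }e\}\,\big(G+\beta'(s_{t'})\big)\Big].$$
Replacing $\beta(s)$ and $\beta'(s_{t'})$ by independent rollouts gives an unbiased sample in $[0,1]$. By Hoeffding's inequality, polynomially many samples estimate all these numbers within $\zeta/(8|Z|^\ell)$.

For a plan, $w\cdot\alpha$ is the sum of $L$ over its at most $|Z|^\ell$ labelled leaves. Thus every plan, and every mixture of plans, is evaluated within $\zeta/8$. Backward induction finds a plan with the best estimate. This plan and its estimated improvement over $\beta$ form a valid oracle answer.

Run the construction with accuracy $\epsilon/2$. Select the final controller by estimating each candidate's value within $\epsilon/4$. Fresh samples for each call and a union bound complete the proof. □

## 6. Lower Bounds

Both computational lower bounds use the same test. Let $\varphi$ be a 3-CNF formula with $m$ clauses. A *pass* has $m$ steps. At step $j$, the action $a_j\in\{1,\dots,7\}$ names an assignment to the variables of clause $j$ that satisfies this clause. Every such assignment has at least one name. A pass is *consistent* if these local assignments agree. A consistent pass exists exactly when $\varphi$ is satisfiable.

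For each variable and each two consecutive clauses containing it, add its two assigned values modulo 2. This gives a vector $\sum_jv_j(a_j)\in\mathbb F_2^{3m}$, padded with zeros, which vanishes exactly for consistent passes.

Fix a binary linear code $E$ of length $M=\mathrm{poly}(m)$ that maps each nonzero vector to a word of relative weight in $[1/4,1/2]$. A Reed–Solomon code of rate at most $1/2$, concatenated with the Hadamard code, has this property.

The hidden *register* is a pair $(i,u)\in[M]\times\mathbb F_2$. It has *bias* $\sigma$ if $i$ is uniform, $u$ is independent of $i$, and $\Pr(u=0)=(1+\sigma)/2$. Step $j$ adds $E(v_j(a_j))_i$ to $u$ and reveals nothing.

**Lemma 3.** *Suppose a pass starts with bias $\sigma\ge0$. Throughout the pass, every register value has probability $(1\pm\sigma)/(2M)$. At its end, $\Pr(u=0)=(1+f\sigma)/2$, where $f=1$ for a consistent pass and $f\in[0,1/2]$ otherwise.*

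*Proof.* Each step permutes the register values. The total added to $u$ is $E(\sum_jv_j(a_j))_i$. Hence $f$ is one minus twice the relative weight of this word. □

### 6.1. Planning from a Given Cover

**Theorem 5.** *Fix a rational $\theta\in[0,1/2)$. Consider POMDPs supplied with a polynomial-size $\delta$-cover of the whole reachable space $\mathcal R$, where $\delta=\Theta(H^{-\theta})$.*

*(a) Under ETH, there is $c>0$ such that no algorithm approximates $V^*(b_0)$ within $1/6$ in time $2^{cH\delta^2}$ times a polynomial in the input size. This holds with seven actions and two observations.*

*(b) Unconditionally, there are such POMDPs, of size polynomial in $H$, for which every $1/2$-optimal controller has $2^{\Omega(H\delta^2)}$ nodes at some level.*

*Proof.* Let $\delta=1/\lceil m^{\theta/(1-2\theta)}\rceil$ and $R=\lceil96/\delta^2\rceil$.

(a) The POMDP has $R$ rounds. Each starts with a fresh register of bias $\delta$ and consists of one pass. The last transition of the pass reveals whether $u=0$, which we call a *success*, and resets the register. The state also counts the successes. A final step pays $1$ if the count is at least $R(1/2+3\delta/8)$.

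Here $H=Rm+1$, so $H\delta^2\le98m$ and $\delta=\Theta(H^{-\theta})$. The agent always knows the count. By Lemma 3, the $R+1$ beliefs with a known count and a uniform register form a $\delta$-cover of $\mathcal R$.

If $\varphi$ is satisfiable, consistent passes succeed independently with probability $1/2+\delta/2$. Otherwise, under any policy, each round succeeds with conditional probability at most $1/2+\delta/4$. In either case, the Azuma–Hoeffding inequality bounds the probability of ending on the other side of the threshold by $e^{-R\delta^2/32}\le e^{-3}<0.05$.

Thus $V^*(b_0)>0.95$ in the first case and $V^*(b_0)<0.05$ in the second. The POMDP has size polynomial in $m$, so an algorithm with $c<c_0/98$ would contradict ETH.

(b) Change the rounds as follows, keeping the counter and the reward. The register lies in $[m]\times\mathbb F_2$ and starts with bias $\delta$. The agent observes fair bits $z_1,\dots,z_m$ in turn, and $z_j$ is added to $u$ if $i=j$. Next, $i$ is revealed. The agent then guesses $u$, and observes a success if the guess is right. Actions have no other effect.

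Beliefs with a known count, uniform $u$, and either uniform or known $i$ give a polynomial-size $\delta$-cover. Guessing $z_i$ succeeds with probability $1/2+\delta/2$, so $V^*(b_0)>0.95$.

Consider a controller with at most $e^{m/8}$ nodes per level, and condition on all events before a round. Let $Y$ be its node after the $m$ bits. The bits are independent, so their mutual informations with $Y$ satisfy $\sum_jI(Y;z_j)\le m/8$ in nats. By Pinsker's and Jensen's inequalities, the guess equals $z_i$ with probability at most
$$\frac12+\frac1m\sum_j\sqrt{I(Y;z_j)/2}\le\frac34 .$$
The initial value of $u$ is independent of the bits, of $i$ and of the guess. The round therefore succeeds with probability at most $1/2+\delta/4$, and the controller has value below $0.05$. Finally, $m=\Theta(H\delta^2)$. □

These covers approximate every probability within a factor $1\pm\delta$. Replacing Hellinger distance by this stronger notion would therefore not improve Theorem 2.

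Replacing it by $L^1$ distance would make Theorem 2 false under ETH. To see this, start each round with a register of bias $1$ with probability $p$, and with an idle state otherwise. If a register ends its pass with $u=1$, move to an observed, absorbing failure state. Pay $1$ for surviving $\lceil12/p\rceil$ rounds. The value is $1$ if $\varphi$ is satisfiable and at most $e^{-3}$ otherwise. The idle and failure point masses cover $\mathcal R$ at $L^1$ radius $\delta=2p$. With $p=1/m$ we have $H\delta^2=O(1)$.

### 6.2. Searching under a Heuristic

**Theorem 6.** *Fix a rational $\theta\in[0,1)$ and assume randomized ETH. There is $c>0$ such that no algorithm, given a POMDP, a radius $\delta$ and a polynomial-time upper bound heuristic $g$, approximates $V^*(b_0)$ within $1/6$ in time $2^{cH\delta}$ times a polynomial in $\mathcal C_g(\delta)$ and the input size. This holds with $\delta=\Theta(H^{-\theta})$, seven actions, one observation and a uniformly improvable $g$.*

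*Proof.* Let $\varphi$ have at most one satisfying assignment. Set
$$w=\frac1{10\lceil m^{\theta/(1-\theta)}\rceil},\qquad\delta=3w,\qquad R=3/w .$$

*The POMDP.* There are $R$ passes, and the register starts with bias $\sigma_0=w$. The last transition of each pass also redraws $i$ uniformly and, with probability $w$, sets $u=0$. By Lemma 3, the bias after pass $k$ is
$$\sigma_k=w+(1-w)f_k\sigma_{k-1}, \tag{4}$$
where $f_k$ is the factor of that pass. A final step pays $1$ if $u=0$. Thus $H=Rm+1$, $H\delta\le10m$ and $\delta=\Theta(H^{-\theta})$.

Until a consistent pass is completed, (4) gives $\sigma_k\le2w$. If $\varphi$ is unsatisfiable, then $V^*(b_0)\le1/2+w\le0.6$. If it is satisfiable, consistent passes give $1-\sigma_R\le e^{-3}$, so $V^*(b_0)>0.97$. Accuracy $1/6$ separates the two cases.

We add an independent hidden *record bit*, with initial bias $0$. On action $a$, it is kept with probability $1/8$ and is otherwise redrawn with bias $wa/7$. Its bias $\lambda$ thus becomes $(\lambda+wa)/8$ and stays in $[0,w]$. The base-8 digits of $\lambda/w$ list all past actions, so a reachable belief determines its history in polynomial time.

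*The heuristic.* At levels below $H$, set $g=1$ on unreachable beliefs and on histories with no completed consistent pass. Any other history exhibits the satisfying assignment $y$. On such a history, let $g=(1+\sigma_R)/2$, computed from (4) with the following factors:

- the true factor for each completed pass;
- $1$ for each pass not yet begun;
- for a pass in progress, $1$ if it agrees with $y$ so far, and $1/2$ otherwise.

Since $y$ is unique, these factors bound the true ones from above. The value $\sigma_R$ is strictly increasing in every factor. Hence $g\ge V^*$, and $g$ never increases along a history, so it is uniformly improvable.

*The covering number.* Once the first consistent pass is completed, and for as long as the actions agree with $y$, we have $g=V^*$. An action that disagrees with $y$ then has $Q_g<V^*$. So every history in $\mathcal R_g$ follows $y$ from its first consistent pass onwards.

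Before that pass is completed, the belief is within distance $2w+w=\delta$ of the uniform belief. Afterwards, the law of the register at a given level is determined by the bias at the start of the current pass. Rounding this bias to a multiple of $w^2$ moves the law by at most $w^2$ in $L^1$, and so by at most $w$ in Hellinger distance. Making the record bit uniform adds at most $w$. Therefore $\mathcal C_g(\delta)\le w^{-2}+2$, which is polynomial in $m$.

An algorithm with $c<c_0/10$ would now contradict randomized ETH. □

In these instances, the radius of order $1/H$ used by Zhang et al. (2014) is needed for *finding* the relevant beliefs. For $\theta\in[1/2,1)$, Theorem 2 solves the same instances in polynomial time once the cover is supplied.

## 7. Conclusion

At fixed accuracy, a given Hellinger cover of radius $\delta$ reduces POMDP planning to search of depth $O(1+H\delta^2)$. A cover that must be found under a heuristic reduces it to depth $O(1+H\delta)$. Under ETH and randomized ETH respectively, the resulting exponents are optimal up to constant factors. The improvement in the first case comes from a risk-averse backup that is built from ordinary ones.

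Two cases remain open. When the whole reachable space has a small but unknown cover, our bounds place the exponent between $H\delta^2$ and $H\delta$. Also, the heuristic in Theorem 6 reads fine details of the belief, and we do not know whether convex heuristics allow a coarser radius. We have not evaluated RAVI experimentally.

## References

Azar, M.G., Munos, R., and Kappen, H.J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3), 2013.

Bagnell, J.A., Kakade, S., Ng, A.Y., and Schneider, J. Policy search by dynamic programming. In *NIPS*, 2003.

Barron, A.R. and Cover, T.M. A bound on the financial value of information. *IEEE Transactions on Information Theory*, 34(5), 1988.

Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. The complexity of Unique k-SAT: An isolation lemma for k-CNFs. *Journal of Computer and System Sciences*, 74(3), 2008.

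Condon, A. The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity*, 3, 1993.

Foster, D.J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. In *NeurIPS*, 2024.

Frank, M. and Wolfe, P. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

Golowich, N., Moitra, A., and Rohatgi, D. Planning and learning in partially observable systems via filter stability. In *STOC*, 2023.

Hsu, D., Lee, W.S., and Rong, N. What makes some POMDP problems easy to approximate? In *NIPS*, 2007.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

Kara, A.D. and Yüksel, S. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, 23, 2022.

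Kurniawati, H., Hsu, D., and Lee, W.S. SARSOP: Efficient point-based POMDP planning by approximating optimally reachable belief spaces. In *RSS*, 2008.

Lipton, R.J. Efficient checking of computations. In *STACS*, 1990.

Papadimitriou, C.H. and Tsitsiklis, J.N. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

Pineau, J., Gordon, G., and Thrun, S. Point-based value iteration: An anytime algorithm for POMDPs. In *IJCAI*, 2003.

Smith, T. and Simmons, R. Point-based POMDP algorithms: Improved analysis and implementation. In *UAI*, 2005.

Subramanian, J., Sinha, A., Seraj, R., and Mahajan, A. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *Journal of Machine Learning Research*, 23, 2022.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5), 1999.

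Zhang, Z., Hsu, D., and Lee, W.S. Covering number for efficient heuristic-based POMDP planning. In *ICML*, 2014.
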